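# Randomized and Sequential Designs for Testing Degree of a Polynomial and Other Linear Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a response be measured on a compact region with Gaussian errors, and let $p$ of its coefficients be tested for vanishing, the others being nuisance parameters. We ask for the least number of experiments that guarantees a prescribed power, when both the design and the test are free. For every linear model and every level we determine this number for randomized designs, up to a factor of order $\ln^2p$ and a rounding term. It is given by the value of a game which, unlike the game for the non-centrality parameter, may require mixed designs. On a region of $M$ points the same value governs all sequential strategies, up to a factor of order $\ln^2M$. As applications, we test the degree $d$ of a polynomial in $n$ variables on a cube and on a ball with a number of experiments that is optimal up to a power of $d$, uniformly in $n$. On the cube this number is bounded in $n$, whereas for fixed designs it grows at least as $n^{d/2}$.

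**Keywords**: maximin power, randomized design, sequential design, testing degree of a polynomial, nuisance parameters.

## 1 Introduction.

In the method of Box and Wilson [6] the experimenter must decide when a fitted polynomial has ceased to be adequate. Their check by central points is cheap, but it can miss a saddle. Malyutov [15] removed this defect by maximizing the least non-centrality parameter of the $F$-test over all deviations of unit norm. On a cube his maximin value does not depend on the number of factors. His designs, however, have many points, and he suggests reaching them in stages.

The non-centrality parameter only stands in for the power, which also depends on the number of degrees of freedom. The former is concave in the design, so it gains nothing from a random choice of the design. Kiefer [12] showed that the power behaves differently: symmetrical designs lose their optimality once randomized designs are admitted. To our knowledge it has remained unknown how much can be gained in a general model, by which designs, and whether sequential strategies gain still more.

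Section 2 gives a four-point design for detecting curvature, followed by the tools for the general case. Section 3 contains the main theorem. It is applied to a cube, a ball and a torus in sections 4, 5 and 6.

The precise problem is as follows. An experiment at a point $x$ of a compact set $X$ returns

$$\eta(x)=\beta^Tg(x)+\theta^Tf(x),\qquad \beta\in\mathbf R^q,\ \theta\in\mathbf R^p,$$

with an independent $N(0,\sigma^2)$ error, $\sigma$ being known. The $p+q$ regressors are continuous and linearly independent. The norm $\|\theta\|$ is Euclidean, and we use orthonormal coordinates for it. We test $H_0:\theta=0$. In testing degree, $\eta$ is a polynomial of degree $d$ and $\theta$ describes its terms of degrees $d-k+1,\dots,d$.

A strategy is *adequate* if, for all $\beta$, it has level at most $\alpha\le1/10$ and power at least $9/10$ whenever $\|\theta\|\ge\rho$. Any test, randomized or not, is allowed. Let $N_f\ge N_r\ge N_s$ be the least number of experiments of an adequate strategy whose points are, respectively, fixed, drawn at random in advance, or chosen sequentially from past results and auxiliary randomness. Put

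$$\kappa=\sigma^2/\rho^2,\qquad L=\ln(1/\alpha).$$

The letters $c,C$ denote positive absolute constants.

For an approximate design $\epsilon$, that is, a probability measure on $X$, define $B(\epsilon)$ by

$$\theta^TB(\epsilon)\theta=\min_b\int(\theta^Tf-b^Tg)^2d\epsilon .$$

Let $\Sigma$ run over the non-negative definite matrices of trace 1. The maximin value of [15] is

$$\Delta^*=\sup_\epsilon\min_\Sigma\operatorname{tr}\Sigma B(\epsilon)=\min_\Sigma\sup_\epsilon\operatorname{tr}\Sigma B(\epsilon).$$

We replace the trace of a matrix $K\succeq0$ by

$$|K|_L=\max_{Q\in\mathcal Q}\operatorname{tr}QK,\qquad \mathcal Q=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q^2\le L\}.$$

This quantity lies between the Hilbert–Schmidt norm $\|K\|_{HS}$ and $\sqrt L\|K\|_{HS}$. The new pay-off and its two values are

$$\Phi(\epsilon,\Sigma)=|\Sigma^{1/2}B(\epsilon)\Sigma^{1/2}|_L,\qquad \Gamma_f=\sup_\epsilon\min_\Sigma\Phi,\qquad \Gamma=\min_\Sigma\sup_\epsilon\Phi .$$

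Apart from rounding terms which do not depend on $\rho$, we prove the following.

(1) In every model $N_f$ is of order $L\kappa/\Gamma_f$, while $N_r$ equals $L\kappa/\Gamma$ up to a factor $C\ln^2(2p)$. If $X$ has $M$ points, then $N_s\ge cL\kappa/(\Gamma\ln^2(2M))$.

(2) On the cube, at a fixed level, $N_r$ and $N_s$ equal $4^d\kappa$ up to a factor $Cd^2$, for all $n$. As $\alpha\to0$ we find the exact constant, uniformly in $n$.

(3) On the ball, at a fixed level, designs on random central discs are optimal up to a power of $d$ among all sequential strategies, for every rotatable Euclidean norm. For the $L^2$ norm and large $n$ the cost is $2^d\kappa$ up to such a power, although $\Delta^*$ is close to 1.

(4) On the circle there are two hypotheses with the same maximin design and the same $\Delta^*$, one costing at most $C\kappa\ln^2d$ and the other at least $c\kappa\sqrt d$.

Earlier design theory for this problem treats the non-centrality parameter, that is, $E$-optimality and its variants [8], [15], [21]. The statement on $N_f$ is essentially the known detection rate for unequal variances [13], and is included for comparison. The closest general results concern testing discrete distributions through constrained channels [1], [2]. There the Hilbert–Schmidt norm and the distinction between max-min and min-max already appear in lower bounds, which are matched for particular channel families. For noiseless tests of linear properties over finite fields, sequential choice is known not to help [5]. For best-arm identification in linear models the same question is studied in [14]. Restriction to random lines and planes is the standard device of low-degree testing [3], [16], where the data carry no statistical noise. Other borrowed techniques are credited where they are used.

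## 2 Direct Construction of a Randomized Design, $d=2,\ k=1$

Let $X=[-1,1]^n$, and let $P(x)=\sum_{i\le j}\theta_{ij}x_ix_j$ be the quadratic part of $\eta$. Assign each factor at random to one of two groups and give it a random sign. Let $u$ carry these signs on the first group and zeros on the second, and let $v$ do the opposite. The coordinates of $z=u+\mathrm iv$ are independent fourth roots of unity, and

$$\tfrac14[\eta(u)+\eta(-u)-\eta(v)-\eta(-v)]=\tfrac12\operatorname{Re}P(z).$$

The mean square of this contrast is $\frac14\sum\theta_{ii}^2+\frac18\sum_{i<j}\theta_{ij}^2$. Thus four points retain on average at least half of the maximin value $1/4$, for saddles as well as hills. They do so with one degree of freedom instead of $n(n+1)/2$. We now show how such an average property yields guaranteed power.

### 2.1 Auxiliary Results

We use the minimax theorem for a convex-concave function on a product of convex sets, one of which is compact, the function being continuous in that variable. By Carathéodory's theorem every design has the same information matrix as a design with at most $2(p+q)^2$ points.

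A *probe* consists of:

- a finite design $\epsilon$, in which a point may be listed repeatedly;
- functions $\varphi_i$, called *contrasts*, orthonormal in $L^2(\epsilon)$ and orthogonal to the components of $g$;
- weights $a_i\in[0,1]$ with $\sum a_i^2\le L$.

Its *signal* is the quadratic form

$$R(\theta)=\sum_ia_i\Big(\int\varphi_i\,\theta^Tf\,d\epsilon\Big)^2 .$$

**Lemma 2.1.** *Let $B=B(\epsilon)$ for a finite design $\epsilon$. Then $\Phi(\epsilon,\Sigma)=\max_{Q\in\mathcal Q}\operatorname{tr}\Sigma B^{1/2}QB^{1/2}$, and each $B^{1/2}QB^{1/2}$ is the matrix of the signal of a probe on $\epsilon$.*

**Proof.** The matrices $\Sigma^{1/2}B\Sigma^{1/2}$ and $B^{1/2}\Sigma B^{1/2}$ have the same eigenvalues, which gives the first claim. The map taking $\theta$ to the least squares residual of $\theta^Tf$ on $g$ has a polar decomposition $OB^{1/2}$, with $O$ a partial isometry. Take for $a_i$ and $\varphi_i$ the non-zero eigenvalues of $OQO^*$ and their eigenfunctions. ∎

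To *run a probe at intensity $t$*, make $\lceil t\epsilon(x)\rceil$ experiments at each of its points. Add independent normal noise to each mean $\bar y(x)$ so that its variance becomes exactly $\sigma^2/(t\epsilon(x))$. The variables $U_i=\sqrt t\,\sigma^{-1}\int\varphi_i\bar y\,d\epsilon$ are independent and normal with unit variance, and their law does not involve $\beta$. Put $S=\sum a_i(U_i^2-1)$.

**Lemma 2.2.** *Let $s\ge L$. Under $H_0$, $\mathbf P(S\ge5s)\le e^{-s}$. If $tR(\theta)/\sigma^2\ge50s$, then $\mathbf P(S\ge5s)\ge19/20$.*

**Proof.** Under $H_0$, $\mathbf Ee^{S/4}=\prod e^{-a_i/4}(1-a_i/2)^{-1/2}\le e^{L/8}$, and Markov's inequality applies. In general $S$ has mean $\mu=tR(\theta)/\sigma^2$ and variance at most $2L+4\mu$. For $\mu\ge50s\ge115$, Chebyshev's inequality gives $\mathbf P(S<5s)\le5/\mu<1/20$. ∎

The signal of a random probe may be often moderate or seldom large. The next lemma covers both cases by Levin's method of dividing the effort among scales (see [10]).

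**Lemma 2.3.** *Let a random probe with at most $n_0$ points satisfy, for all $\theta$,*

$$\mathbf ER(\theta)\ge\gamma\|\theta\|^2,\qquad \mathbf ER(\theta)^2\le H(\mathbf ER(\theta))^2 .$$

*Then $N_r\le C\ln(2H)\,(L+\ln(2H))\,\kappa/\gamma+CHn_0$.*

**Proof.** Put $J=\lceil\log_2(16H)\rceil$ and $s=L+\ln(192H)$. For each $j=0,\dots,J$ draw $3\cdot2^j$ independent probes and run them at intensity $200\cdot2^{-j}s\kappa/\gamma$. Reject if $S\ge5s$ for some probe. There are fewer than $192H$ probes. Hence the level is at most $\alpha$, and the number of experiments is at most $600(J+1)s\kappa/\gamma+192Hn_0$.

Let $\|\theta\|\ge\rho$ and $\bar R=R(\theta)/\mathbf ER(\theta)$. The events $\bar R<1/4$ and $\bar R>4H$ each contribute at most $1/4$ to $\mathbf E\bar R=1$. Outside them, the largest $j$ with $2^{j-2}\le\bar R$ lies in $[0,J]$ and satisfies $2^j>2\bar R$. Therefore

$$\sum_{j=0}^J2^j\,\mathbf P(\bar R\ge2^{j-2})\ge1 .$$

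With probability at least $1-e^{-3}>19/20$, for some $j$ a probe of the $j$-th series has $\bar R\ge2^{j-2}$. For this probe $tR(\theta)/\sigma^2\ge50s$. The power is thus at least $(19/20)^2>9/10$. ∎

## 3 Testing a General Linear Hypothesis.

Call a finite set $X_0\subset X$ *norming* if $\max_X|\eta|\le2\max_{X_0}|\eta|$ for every $\eta$ of the model. A finite $X$ is itself norming.

**Theorem 3.1.** *In every model, for all $\alpha\le1/10$ and $\rho>0$:*

(1) *$cL\kappa/\Gamma_f\le N_f\le CL\kappa/\Gamma_f+C(p+q)^2$. Moreover, with $D=B(\epsilon)^{-1}$,*

$$L/\Gamma_f=\inf_\epsilon\max\{L\|D\|_{op},\ \sqrt L\,\|D\|_{HS}\}.$$

(2) *For randomized designs*

$$c\,\frac{L\kappa}{\Gamma}\le N_r\le C\ln^2(2p)\,\frac{L\kappa}{\Gamma}+Cp^2(p+q)^2 .$$

(3) *If $X$ has a norming set of $M$ points, then*

$$N_s\ge\frac{c}{\ln^2(2M)}\cdot\frac{L\kappa}{\Gamma}.$$

**Remarks**

(1) Up to logarithms, the gain from randomization is the duality gap $\Gamma/\Gamma_f$. Always $\Gamma_f\le\Gamma\le\Delta^*$. If $L\ge p$, then $I\in\mathcal Q$ and the three values coincide. So the criterion of [15] gives the right order at levels $\alpha\le e^{-p}$.

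(2) A factor of order at least $\ln M$ is necessary in (3). Take $\eta=\theta^Tx$ on the unit ball of $\mathbf R^p$, with $L\ge p^2$ and $\kappa\ge1$. One may take $M\le5^p$, and $\Gamma=1/p$, so $N_r\ge cpL\kappa$. Sequentially, $Cp^2\kappa$ experiments estimate the direction of $\theta$, and $CL\kappa$ further ones in that direction give an adequate test.

**Proof of the upper bounds.** Fix $\epsilon$. If $B$ is singular, then $\min_\Sigma\Phi=0$. Otherwise, by Lemma 2.1 and the minimax theorem, $\min_\Sigma\Phi$ is the largest $\gamma$ such that $Q\succeq\gamma D$ for some $Q\in\mathcal Q$. This condition is equivalent to $\gamma D\in\mathcal Q$, which gives the formula in (1). Choose $\epsilon$ with $\gamma\ge\Gamma_f/2$ and run the corresponding probe at intensity $50L\kappa/\gamma$. Lemma 2.2 gives the bound on $N_f$.

In the same way, $\Gamma$ is the supremum of the least eigenvalue over the convex hull of all matrices $B(\epsilon)^{1/2}QB(\epsilon)^{1/2}$. By Carathéodory's theorem some mixture of $m\le2p^2$ probes has $\mathbf ER(\theta)\ge\Gamma\|\theta\|^2/2$. Average its probabilities with the uniform ones. Then $\mathbf ER(\theta)\ge\Gamma\|\theta\|^2/4$, and each probe has probability at least $1/(2m)$, so that $R\le2m\mathbf ER$. Apply Lemma 2.3 with $H=2m$. ∎

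For the lower bounds we may take $\sigma=1$. Fix an adequate strategy with $N$ experiments, a matrix $\Sigma$ and a number $\tau>0$. Put $F(x)=10\rho\Sigma^{1/2}f(x)$. Let $\beta\sim N(0,\tau I_q)$ and $\zeta\sim N(0,I_p)$ be independent. Under $\mathbf P_0$ the response is $\beta^Tg$, and under $\mathbf P_1$ it is $\beta^Tg+\zeta^TF$. In the rest of this section expectations refer to $\mathbf P_1$.

Let $x_1,\dots,x_N$ be the points used and $y$ the vector of results. Let $\mathbf F,\mathbf G$ have rows $F(x_t)^T,g(x_t)^T$, and put

$$V_0=I+\tau\mathbf G\mathbf G^T,\quad V_1=V_0+\mathbf F\mathbf F^T,\quad K=\mathbf F^TV_0^{-1}\mathbf F,\quad \hat\zeta=\mathbf F^TV_1^{-1}y .$$

For every vector $h$,

$$h^TV_1^{-1}h\le h^TV_0^{-1}h=\min_b\{\|h-\mathbf Gb\|^2+\|b\|^2/\tau\}.\tag{1}$$

Let $W$ be the inverse of the lower triangular Cholesky factor of $V_1$. For a function $h$ on $X$ put $r_t(h)=\sum_{u\le t}W_{tu}h(x_u)$. This functional depends only on $x_1,\dots,x_t$, and $\sum_tr_t(h)^2$ is the left side of (1) for the vector of values of $h$. The innovation $\xi_t=(Wy)_t$ is standard normal given the past and $x_t$, even for a sequential strategy. With $v_t=r_t(F)$, Woodbury's identity gives

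$$\hat\zeta=\sum_tv_t\xi_t,\qquad \sum_tv_tv_t^T=\mathbf F^TV_1^{-1}\mathbf F=K(I+K)^{-1}.\tag{2}$$

Finally, let $\mathcal E(v)=\min_b\max_X|v^TF-b^Tg|$.

**Lemma 3.1.** *$\mathbf E\,\hat\zeta^TK\hat\zeta\ge4L/5$. For all large $\tau$, $N\,\mathbf E\,\mathcal E(\hat\zeta)^2\ge L/2$.*

**Proof.** Under $\mathbf P_1$ we have $\theta=10\rho\Sigma^{1/2}\zeta$, and

$$\mathbf P_1(\|\theta\|<\rho)\le e^{1/2}\,\mathbf Ee^{-\|\theta\|^2/(2\rho^2)}=e^{1/2}\det(I+100\Sigma)^{-1/2}\le\sqrt{e/101}<1/6 .$$

So the strategy rejects with probability at least $3/4$ under $\mathbf P_1$ and at most $e^{-L}$ under $\mathbf P_0$. Hence the Kullback–Leibler divergence $\mathbf E\ln(d\mathbf P_1/d\mathbf P_0)$ is at least $\frac34L-\ln2\ge\frac25L$.

The rules for choosing the points cancel from the likelihood ratio. It is therefore the ratio of the $N(0,V_1)$ and $N(0,V_0)$ densities at $y$:

$$2\ln\frac{d\mathbf P_1}{d\mathbf P_0}=\hat\zeta^T(I+K)\hat\zeta-\ln\det(I+K).$$

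By (2), $\mathbf E\|\hat\zeta\|^2=\mathbf E\operatorname{tr}K(I+K)^{-1}\le\mathbf E\ln\det(I+K)$. This proves the first claim.

Since the components of $g$ are linearly independent, a minimizer $b$ in $\mathcal E(v)$ satisfies $\|b\|^2\le C'\|v\|^2$, with $C'$ independent of $\tau$ and $v$. By (1), $v^TKv\le N\mathcal E(v)^2+C'\|v\|^2/\tau$. As $\mathbf E\|\hat\zeta\|^2\le p$, the second claim follows. ∎

**Proof of the lower bounds in (1) and (2).** Let $\Sigma$ attain $\Gamma$, and put $A=100N\Gamma/\kappa$. By (1), as $\tau\to\infty$ the matrix $K$ decreases to $(100N/\kappa)\Sigma^{1/2}B(\epsilon)\Sigma^{1/2}$, where $\epsilon$ is the empirical measure of the points. The open sets $\{|K|_L<2A\}$ increase with $\tau$ and cover the compact set $X^N$. So for large $\tau$ we have $|K|_L<2A$ for every choice of points.

If $2A>L$, the lower bounds in (2) and (3) hold. Assume $2A\le L$. Then

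$$Q:=K(I+K)^{-1}\in\mathcal Q.\tag{3}$$

Indeed, if $s=\operatorname{tr}Q^2>L$, then $\sqrt{L/s}\,Q\in\mathcal Q$, and $|K|_L\ge\sqrt{L/s}\operatorname{tr}QK\ge\sqrt{Ls}>L$, a contradiction.

For a design drawn in advance, the $\xi_t$ are independent of all the points. Lemma 3.1 and (2) give $4L/5\le\mathbf E\operatorname{tr}QK\le2A$, which is the lower bound on $N_r$. For a fixed design $\epsilon$, repeat the argument at its points only, with $\Sigma$ minimizing $\Phi(\epsilon,\cdot)$ and with $\Gamma_f$ in place of $\Gamma$. ∎

For sequential strategies we must bound $\mathcal E(\hat\zeta)$. We would like to subtract a nuisance function from each term of (2) and then use a martingale inequality. The best functions to subtract depend on the future course of the experiment. The next lemma shows that choosing them from the past alone costs only a logarithm. Its proof is the potential argument for on-line load balancing [4].

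**Lemma 3.2.** *Affine spaces $\mathcal A_1,\dots,\mathcal A_N$ of functions on a set of $M$ points are revealed one at a time. A number $\Lambda>0$ is known in advance such that $\max_x\sum_th_t^*(x)^2\le\Lambda$ for some $h_t^*\in\mathcal A_t$. Then one can choose $h_t\in\mathcal A_t$, depending measurably on $\mathcal A_1,\dots,\mathcal A_t$ only, so that*

$$\max_x\sum_th_t(x)^2\le\tfrac52\Lambda\ln(2M).$$

**Proof.** Put $\ell_t(x)=\Lambda^{-1}\sum_{u\le t}h_u(x)^2$. Let $h_t$ minimize $\Psi_t=\sum_x(3/2)^{\ell_t(x)}$, which is strictly convex and coercive in $h_t$. Compare it with $h_t^*$ and use $(3/2)^s-1\le s/2$ on $[0,1]$. This gives

$$\Psi_t-\Psi_{t-1}\le\frac1{2\Lambda}\sum_x(3/2)^{\ell_N(x)}h_t^*(x)^2 .$$

Summing over $t$, we get $\Psi_N-M\le\Psi_N/2$. Hence $\ell_N(x)\le\log_{3/2}(2M)$ for all $x$. ∎

**Proof of (3).** We continue under the assumption $2A\le L$. Let $\mathcal A_t$ consist of the functions $v_t^TF-b^Tg$, $b\in\mathbf R^q$, on the norming set $X_0$. By the minimax theorem, (2) and (3), for every course of the experiment

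$$\min_{h_t\in\mathcal A_t}\max_{X_0}\sum_th_t^2=\max_{\epsilon\text{ on }X_0}\sum_t\min_{h\in\mathcal A_t}\int h^2d\epsilon=\frac{100}\kappa\max_{\epsilon\text{ on }X_0}\operatorname{tr}Q\Sigma^{1/2}B(\epsilon)\Sigma^{1/2}\le\frac AN .$$

Take $h_t$ from Lemma 3.2 with $\Lambda=A/N$, and put $Z(x)=\sum_th_t(x)\xi_t$. This function differs from $\hat\zeta^TF$ by a nuisance function, so $\mathcal E(\hat\zeta)\le2\max_{X_0}|Z|$.

Each $Z(x)$ is a sum of conditionally normal increments whose variances total at most $V=\frac52\Lambda\ln(2M)$. Hence $\mathbf Ee^{sZ(x)}\le e^{s^2V/2}$ for all $s$. Averaging over $s\sim N(0,1/(2V))$ gives $\mathbf Ee^{Z(x)^2/(4V)}\le\sqrt2$. By Jensen's inequality, $\mathbf E\max_{X_0}Z^2\le4V\ln(2M)$. Lemma 3.1 now yields

$$L/2\le16NV\ln(2M)=40A\ln^2(2M),$$

which completes the proof of the theorem. ∎

## 4 Polynomial regression on a cube.

Let $X=[-1,1]^n$, $d\ge2$, and $k=1$ or $2$. Let $\|\theta\|$ be the Euclidean norm of the tested monomial coefficients $\theta_\nu$. By [15], $\Delta^*=4^{1-d}$. We write $T_d$ for the Chebyshev polynomial.

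**Theorem 4.1.**

(1) *For all $n$, $\ c\,4^dL\kappa\le N_s\le N_r\le Cd\,4^d\,((L+d)\kappa+1)$.*

(2) *For fixed $d$ and $\kappa$, both $N_r/L$ and $N_s/L$ tend to $2\kappa/\Delta^*$ as $\alpha\to0$, uniformly in $n$.*

(3) *$N_f\ge c\kappa\sqrt{Lp}$, where $p\ge\binom{n+d-1}d$.*

The design combines the grouping of factors [20] with a trigonometric substitution used for coefficient inequalities [19]. Assign each factor $i$ at random to a group $h(i)\in\{1,\dots,m\}$. Let the $z_i$ be independent random $2d$-th roots of unity. Give equal weights to the $(2d)^m$ points

$$x_i(t)=\operatorname{Re}\big(z_ie^{\mathrm it_{h(i)}}\big),\qquad t\in\{0,\pi/d,\dots,(2d-1)\pi/d\}^m .$$

Write $\eta(x(t))=\sum_{|\omega|\le d}c_\omega e^{\mathrm i\omega^Tt}$, where $|\omega|=\sum|\omega_a|$. On this grid the exponentials are orthonormal, except that the two with $\omega=\pm de_a$ coincide. Under $H_0$ only $|\omega|\le d-k$ occurs. Take as contrasts a real orthonormal basis for the harmonics with $d-k<|\omega|\le d$, and let $R$ be the signal with unit weights.

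**Lemma 4.1.** *$\mathbf ER\ge(1-\frac1{2m})4^{1-d}\|\theta\|^2$ and $\mathbf ER^2\le C4^{d+m}(\mathbf ER)^2$.*

**Proof.** Fix the grouping. A monomial of degree $j$ produces only harmonics with $|\omega|\le j$ and $|\omega|\equiv j\pmod2$. So for $|\omega|>d-k$,

$$c_\omega=2^{-|\omega|}\sum_\nu\theta_\nu\prod_iz_i^{\pm\nu_i}.$$

Here $\nu$ has degree $|\omega_a|$ in each group $a$, and the sign is that of $\omega_{h(i)}$. The monomials in this sum are orthonormal random variables. In $R$ each pair $\pm de_a$ contributes $(2\operatorname{Re}c_{de_a})^2$, and every other tested $\omega$ contributes $|c_\omega|^2$.

Since $z_i^{2d}=1$, a term $\theta_\nu^2$ enters the conditional mean of $R$ with coefficient

- $4^{1-d}$, if $x^\nu=x_i^d$;
- $\frac124^{1-d}$, if $x^\nu$ is any other monomial of degree $d$ lying within one group;
- between $4^{1-d}$ and $2^m4^{1-d}$ in all remaining cases.

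The second case has probability at most $1/m$. This proves the first claim.

A monomial of degree $2j$ has at most $\binom{2j}j\le4^d$ divisors of degree $j\le d$. By the Cauchy–Schwarz inequality, the coefficient vector of $c_\omega^2$ has norm at most $2^d\mathbf E|c_\omega|^2$. Its monomials are orthonormal, apart from those equal to $z_i^{\pm2d}=1$, whose total is at most $\mathbf E|c_\omega|^2$. Thus

$$(\mathbf E|c_\omega|^4)^{1/2}\le(2^d+1)\,\mathbf E|c_\omega|^2.$$

Also $\mathbf E(\operatorname{Re}c_{de_a})^2\ge\frac12\mathbf E|c_{de_a}|^2$. Minkowski's inequality gives $\mathbf ER^2\le C4^d(\mathbf ER)^2$ conditionally on the grouping. The conditional means for different groupings differ by a factor at most $2^{m+1}$, and the second claim follows. ∎

**Proof of Theorem 4.1.** For $m=1$ there are $2d$ points and at most three contrasts. Give the contrasts weights $1/2$. Lemma 2.3 then yields the upper bound in (1).

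For the lower bounds compare $\eta=0$ with $\eta=\rho2^{1-d}T_d(x_1)$, and put $V=4^{1-d}N/\kappa$. Under the latter response, the log-likelihood ratio is at most $V/2$ plus a martingale of variance at most $V$. So it is at most $V/2+2\sqrt V$ with probability at least $3/4$. Therefore $\alpha\ge0.65\,e^{-V/2-2\sqrt V}$. This gives $V\ge cL$, and $V\ge(2-o(1))L$ as $\alpha\to0$.

For the upper bound in (2), fix $m\ge2$ and draw $m'$ independent designs. By Lemma 4.1 we can choose $m'$, depending only on $d$ and $m$, so that their average signal is at least $(1-1/m)4^{1-d}\|\theta\|^2$ with probability $19/20$. Run each at intensity $t/m'$. Let $U$ be the vector of all the resulting $U_i$; its dimension $m''$ does not depend on $n$.

Reject if $\|U\|\ge\sqrt{2L}+\sqrt{m''}$. By Gaussian concentration the level is at most $\alpha$. Projection on the direction of the mean of $U$ shows that the test is adequate when

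$$(1-1/m)4^{1-d}t/\kappa\ge(\sqrt{2L}+\sqrt{m''}+2)^2 .$$

It uses at most $t+m'(2d)^m$ experiments. Let $\alpha\to0$ and then $m\to\infty$.

Finally, $|x^\nu|\le1$ implies $B_{\nu\nu}\le1$, so $D_{\nu\nu}\ge1$ and $\|D\|_{HS}\ge\sqrt p$. Statement (3) follows from Theorem 3.1(1). ∎

## 5 Polynomial regression on a ball.

In this section and the next, $\alpha=1/10$. Let $X$ be the unit ball of $\mathbf R^n$, $n\ge3$, and let $k=1$. The leading form of $\eta$ has a unique expansion $P=\sum_j|x|^{2j}Y_{d-2j}$, with $Y_l$ a harmonic form of degree $l$. By Schur's lemma every rotatable Euclidean norm is of the form

$$\|\theta\|^2=\sum_jw_j\|Y_{d-2j}\|_{\mathbb S}^2,\qquad w_j>0,$$

where $\|\cdot\|^2_{\mathbb S}$ is the mean square over the unit sphere. Put $\lambda=n/2-1$ and $(a)_i=a(a+1)\cdots(a+i-1)$. With $l=d-2j$, define

$$b_{li}=\binom li\frac{(\lambda)_i(\lambda)_{l-i}}{(2\lambda)_l},\qquad \gamma_j=\sum_{i=0}^lb_{li}\binom d{j+i}^{-2},\qquad \gamma=\min_j\frac{\gamma_j}{w_j}.$$

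**Theorem 5.1.**

(1) *For every rotatable Euclidean norm and all $n\ge3$, $d\ge1$,*

$$\frac{c\,\kappa}{d^2\gamma}\le N_s\le N_r\le\frac{Cd^{7/2}\kappa}{\gamma}+C^d .$$

*The upper bound is achieved by designs on random two-dimensional central discs.*

(2) *Let $\|\theta\|$ be the distance from $\eta$ to the polynomials of lower degree in $L^2$ of the uniform distribution on $X$. Then*

$$\frac{A_{n,d}}3\le\frac1\gamma\le A_{n,d},\qquad A_{n,d}=\frac n{n+2d}\cdot\frac{(n-2)_d}{(n/2-1)_d}.$$

*For this norm $1\le\Delta^*\le1+2d/n$, and $N_f\ge c\kappa\sqrt{h_d}\,n/(n+2d)$, where $h_d$ is the dimension of the space of harmonic forms of degree $d$.*

**Remark.** We have $A_{n,d}\le2^d$, and $A_{n,d}\to2^d$ as $n\to\infty$. For large $n$ the non-centrality parameter suggests a cost of order $\kappa$, and fixed designs need at least a multiple of $n^{d/2}\kappa$. The true cost is $2^d\kappa$, up to a power of $d$.

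We use three classical facts. Write $\hat x=x/|x|$, with $\hat0$ a fixed unit vector.

(a) For an orthonormal basis of spherical harmonics of degree $l$, the average of $Y(\hat x)Y(\hat y)$ over the basis is $\sum_ib_{li}T_{|l-2i|}(\hat x^T\hat y)$. This is the addition formula combined with the cosine expansion of the Gegenbauer polynomial [9], [18].

(b) The orthogonal polynomials of degree $d$ for the uniform distribution on a disc are spanned by $Z_s(r)e^{\mathrm i(d-2s)t}$, $0\le s\le d$, in polar coordinates. Their mean squares equal $1/(d+1)$. The Zernike polynomial $Z_s$ is $r^{|d-2s|}$ times a polynomial in $r^2$, has leading term $\binom dsr^d$, and satisfies $|Z_s|\le1$ on $[0,1]$ ([9]; [18], Theorem 7.2).

(c) A polynomial $P$ of degree $d$ in independent normal variables satisfies $\mathbf EP^4\le9^d(\mathbf EP^2)^2$ [11]. For a form, polar coordinates give the same inequality on the sphere.

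**Proof of the upper bound.** Choose an orthonormal pair $u,v$ uniformly at random, and write

$$P(u\cos t+v\sin t)=\sum_{s=0}^dc_se^{\mathrm i(d-2s)t}.$$

On the disc spanned by $u,v$ take a design with at most $Cd^2$ points whose moments up to order $2d$ are those of the uniform distribution. Take as contrasts a real orthonormal basis of the space in (b), with weights $(d+1)^{-1/2}$. Then

$$R=(d+1)^{-3/2}\sum_s\binom ds^{-2}|c_s|^2 .$$

The quadratic form $\mathbf E|c_s|^2$ is rotation invariant, so it is a combination of the $\|Y_{d-2j}\|_{\mathbb S}^2$. Averaging over an orthonormal basis and using (a), we find the coefficients to be $b_{d-2j,\,s-j}$, read as zero outside their range. Hence

$$\mathbf ER=(d+1)^{-3/2}\sum_j\gamma_j\|Y_{d-2j}\|_{\mathbb S}^2\ge(d+1)^{-3/2}\gamma\|\theta\|^2 .$$

The sum $\sum|c_s|^2$ is the mean of $P^2$ over a random great circle, and $4^{-d}\le\binom ds^{-2}\le1$. By Jensen's inequality and (c), Lemma 2.3 applies with $H=144^d$. ∎

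Theorem 3.1(3) would lose a power of $n$ here. We return to Lemma 3.1 and its notation, and put $\mathcal W(h)=\sum_t\xi_tr_t(h)$. The next lemma uses the Gaussian change of measure familiar from PAC-Bayesian bounds [7].

**Lemma 5.1.** *Let $\mu\le d$ and $h_u(y)=Z_s(|y|)T_\mu(u^T\hat y)$. For every sequential strategy,*

$$\mathbf E\sup_{|u|=1}\mathcal W(h_u)^2\le25Nd^4 .$$

**Proof.** Put $\delta=d^{-2}$, and let $G$ be standard normal. Let $\psi$ be the polynomial with $\mathbf E\psi(z+\delta G)=T_\mu(z)$ for all $z$. Markov's inequality for derivatives gives $|T_\mu^{(i)}|\le d^{2i}$ on $[-1,1]$. So for $|z|\le1$ the Hermite expansion gives

$$\mathbf E\psi(z+\delta G)^2=\sum_i\delta^{2i}T_\mu^{(i)}(z)^2/i!\le e .$$

For $v\in\mathbf R^n$ put $\tilde h_v(y)=Z_s(|y|)\psi(v^T\hat y)$ and $V(v)=\sum_tr_t(\tilde h_v)^2$. By (1), $V(v)\le\sum_t\tilde h_v(x_t)^2$. Under $v\sim N(u,\delta^2I)$, the average of $\tilde h_v$ is $h_u$, and that of $V(v)$ is at most $eN$.

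Put $a=d^2/\sqrt{eN}$ and

$$\Xi=\sum_\pm\int\exp\{\pm a\mathcal W(\tilde h_v)-a^2V(v)/2\}\,N(0,\delta^2I)(dv).$$

Each exponential is the final value of a martingale with mean 1, so $\mathbf E\Xi=2$. The divergence of $N(u,\delta^2I)$ from $N(0,\delta^2I)$ is $d^4/2$. Changing the measure and applying Jensen's inequality, we obtain for all unit vectors $u$ simultaneously

$$a|\mathcal W(h_u)|\le a^2eN/2+d^4/2+\ln\Xi=d^4+\ln\Xi .$$

Since $\mathbf P(\ln\Xi>t)\le2e^{-t}$, we have $\mathbf E(\ln_+\Xi)^2\le4$. The $L^2$ norm of the supremum is therefore at most $3d^2\sqrt{eN}$. ∎

**Proof of the lower bound.** Let $j$ attain $\gamma$, and let $l=d-2j$. Take for $\Sigma$ the projection on the forms $|x|^{2j}Y_l$, divided by its trace. By (a),

$$\hat\zeta^TF(x)=\frac{100}{\kappa w_j}\sum_ib_{li}\,\mathcal W(k_i(x,\cdot)),\qquad k_i(x,y)=|x|^d|y|^dT_{|l-2i|}(\hat x^T\hat y).$$

With $s=j+i$, so that $d-2s=l-2i$, put

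$$\tilde k_i(x,y)=\binom ds^{-2}Z_s(|x|)Z_s(|y|)\,T_{|l-2i|}(\hat x^T\hat y).$$

The function $|x|^\mu|y|^\mu T_\mu(\hat x^T\hat y)$ is a form of degree $\mu$ in each of $x$ and $y$. Hence, by (b), $k_i-\tilde k_i$ is a finite sum of products $\pi(x)\pi'(y)$ of polynomials, at least one of which has degree below $d$. Terms with $\deg\pi<d$ do not affect $\mathcal E(\hat\zeta)$. For the others, $\mathbf E\mathcal W(\pi')^2=O(1/\tau)$ by (1). Lemma 5.1 and Minkowski's inequality give

$$(\mathbf E\,\mathcal E(\hat\zeta)^2)^{1/2}\le500\,d^2\sqrt N\,\gamma/\kappa+O(\tau^{-1/2}).$$

Let $\tau\to\infty$ and apply Lemma 3.1. ∎

**Proof of (2).** The orthogonal polynomials on the ball are $P_j^{(0,l+\lambda)}(2|x|^2-1)Y_l(x)$, where $P_j^{(\cdot,\cdot)}$ is the Jacobi polynomial [9]. Their mean squares are $\frac n{n+2d}\|Y_l\|_{\mathbb S}^2$, and their leading forms are $\binom{d+\lambda}j|x|^{2j}Y_l$. So

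$$w_j=\frac n{n+2d}\binom{d+\lambda}j^{-2}.$$

Keep only the term $i=0$ in $\gamma_j$, and note that $b_{l0}\ge b_{d0}$. This gives $\gamma_j/w_j\ge b_{d0}/w_0=1/A_{n,d}$. Conversely, $(\lambda)_i(\lambda)_{d-i}\le(\lambda)_d$ implies $\gamma_0\le b_{d0}\sum_i\binom di^{-1}\le3b_{d0}$.

The uniform design has $B=I$. For any design, (a) shows that the $h_d$ diagonal entries of $B$ belonging to harmonic forms have average at most $1/w_0$. This gives the bounds on $\Delta^*$. Since $D_{ii}\ge1/B_{ii}$, it also gives $\|D\|_{HS}\ge w_0\sqrt{h_d}$, and Theorem 3.1(1) applies. ∎

## 6 Trigonometric regression on a torus.

Let $\eta(t)$ be a trigonometric polynomial on the $n$-dimensional torus with frequencies $\nu\ge0$, $|\nu|\le d$. Let $\theta$ consist of the cosine and sine coefficients $a_\nu,b_\nu$ for a set $A$ of non-zero frequencies. By [15], for every $A$ the uniform design is maximin, with $B=I/2$. The number of experiments nevertheless depends on the arithmetic of $A$.

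When $d$ is a power of 2, the Rudin–Shapiro signs $s_1,\dots,s_d$ satisfy $|\sum s_\nu e^{\mathrm i\nu t}|\le\sqrt{2d}$ for all $t$ [17]. We may assume that at least half of them are positive.

**Theorem 6.1.**

(1) *If $A=\{|\nu|=d\}$, then $N_r\le Cd^2\kappa+Cd\,4^d$ for all $n$.*

(2) *If $n=1$ and $A$ consists of the odd frequencies, then $N_r\le C\kappa\ln^2(2d)+Cd$.*

(3) *If $n=1$ and $A=\{\nu:s_\nu=1\}$, then*

$$c\kappa\sqrt d\le N_r\le N_f\le C\kappa\sqrt d+Cd^2,\qquad N_s\ge c\kappa\sqrt d/\ln^2(2d).$$

**Proof.** (1) Choose $t$ uniformly, and take $2d+1$ equidistant points on the circle $t+u(1,\dots,1)$, $0\le u<2\pi$. The two contrasts of frequency $d$ in $u$ give

$$R=\tfrac12\Big|\sum_A(a_\nu-\mathrm ib_\nu)e^{\mathrm i\nu^Tt}\Big|^2.$$

Here $\mathbf ER=\|\theta\|^2/2$, and the count of divisors in Lemma 4.1 gives $H=4^d$. Apply Lemma 2.3.

(2) Use the two points $t$ and $t+\pi$, with $t$ uniform, and $R=(\eta(t)-\eta(t+\pi))^2/4$. Then $\mathbf ER=\|\theta\|^2/2$ and $R\le d\|\theta\|^2$. Apply Lemma 2.3 with $H=2d$.

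(3) Take $\Sigma=I/p$, where $p=2|A|\ge d$. Let $\Pi$ be the projection of $L^2(\epsilon)$ on the orthogonal complement of the nuisance functions. The non-zero eigenvalues of $B(\epsilon)/p$ are those of $\Pi\mathcal K\Pi$, where $\mathcal K$ is the integral operator with kernel $p^{-1}\sum_A\cos\nu(t-t')$.

The operator $\Pi\mathcal K\Pi$ is unchanged if this kernel is replaced by $p^{-1}\sum_{\nu=1}^ds_\nu\cos\nu(t-t')$, because the added terms are products of nuisance functions. The new kernel is bounded by $\sqrt{2/d}$, and so is the Hilbert–Schmidt norm of the operator. Hence $\Gamma\le C/\sqrt d$.

By Bernstein's inequality, $8d$ equidistant points form a norming set. The uniform design has $\|D\|_{HS}=2\sqrt p$. All the claims now follow from Theorem 3.1. ∎
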